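# Static Bidding for Chance-Constrained Crowdsensing Requires Quasi-Polynomial Time under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsensing task owner posts a bid in each of $T$ time slots and wants at least $k$ slots to succeed with probability $\beta$, at the least expected payment. We ask how fast this problem of Qu et al. (2016) can be solved to accuracy $\epsilon$, when both the payment and the probability may be relaxed. Assuming the Exponential Time Hypothesis (ETH), we prove two lower bounds for bids fixed in advance. In the original model, with time-dependent convex bidding functions, time $\exp(\log^{3/2-o(1)}(1/\epsilon))$ is necessary at every fixed rational $\beta\in[0.98,1)$. In particular, there is no fully polynomial approximation scheme. For general convex payments, with $\beta$ part of the input and close to $1/2$, time $\exp(\log^{2-o(1)}(1/\epsilon))$ is necessary. This exponent is optimal, since moment matching takes time $\exp(O(\log^2(T/\epsilon)))$. In contrast, the best state dependent policy has a fully polynomial scheme that meets the chance constraint exactly.

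## 1. Introduction

Participation in crowdsensing is voluntary, so a task owner can only buy a probability that enough data will arrive. Qu et al. (2016) modeled this by letting the bid in each time slot determine the probability that the slot succeeds. Their *soft chance constraint* asks that a given fraction of the slots succeed with probability at least $\beta$, for example 98%. They call the resulting payment minimization problem PB1.

For PB1 they give a binary search with an additive performance gap, which cannot be reduced by spending more time. The natural goal is a fully polynomial-time approximation scheme (FPTAS), whose running time is polynomial in the input size and in $1/\epsilon$. The problem appears to invite one. Its variables are continuous and its objective is separable and convex. Each location has only one constraint, which is symmetric, monotone and computable exactly in polynomial time.

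However, the known general technique for sums of Bernoulli variables enumerates about $\log(1/\epsilon)$ moments, and takes quasi-polynomial time. We show that quasi-polynomial time is necessary. The difficulty is that an instance has very little room to encode information. There is a single threshold, and near a base point the success probability is governed by a quadratic form that is in general indefinite. We make this form act as a penalty on many integer moments at once. It then verifies far more than $\log(1/\epsilon)$ bits at accuracy $\epsilon$.

Write $\mathcal L=\log(1/\epsilon)/\log\log(1/\epsilon)$. Running times below omit polynomial factors in the input size. Our contributions are the following.

- **The original model.** Fix any rational $\beta\in[0.98,1)$. Under ETH, PB1 cannot be solved to accuracy $\epsilon$ in time $\exp(o(\mathcal L^{3/2}))$ (Theorem 1). This holds for one location and time-dependent convex bidding functions with three linear pieces, even if the chance constraint may be violated by $\epsilon$.
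- **The optimal exponent for convex payments.** For general convex payments and an input $\beta\in(0.5,0.51)$, ETH excludes time $\exp(o(\mathcal L^2))$ (Theorem 2). Time $\exp(O(\log^2(T/\epsilon)))$ suffices for every $\beta$ (Theorem 3). For $T\le1/\epsilon$, the two exponents agree up to a factor $(\log\log(1/\epsilon))^2$.
- **State dependent bids.** If a bid may depend on earlier outcomes, there is an exactly feasible FPTAS (Theorem 4). Under ETH, static bidding is therefore harder to approximate than state dependent bidding.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat the two classes of payments. Section 6 treats state dependent bids, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Related Work

With general payments, PB1 is a form of the $k$-out-of-$n$ reliability allocation problem of Derman et al. (1974). Yao et al. (2024) give exact integer programming methods for related covering constraints.

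Approximation schemes in this area rest on the moment-matching covers of Daskalakis and Papadimitriou (2015). Diakonikolas et al. (2016) showed that the optimal cover has size $T(1/\epsilon)^{\Theta(\log(1/\epsilon))}$. This bounds the size of a cover, and does not bound the time needed to optimize one tail probability.

The closest algorithmic work is De (2018). He solves chance-constrained knapsack with Bernoulli items in time $\mathrm{poly}(T)(1/\epsilon)^{\log^2(1/\epsilon)}$, and notes that he knows no hardness results beyond those inherited from deterministic knapsack. Similar dynamic programs are used by Tan and Nagarajan (2026) and Chawla et al. (2026). Theorem 3 is an adaptation of these ideas. Theorem 4 uses the budget-tracking dynamic program of constrained Markov decision processes, as in McMahan (2024). We include both for comparison. The new results are the lower bounds.

Gandikota et al. (2018) proved NP-hardness of subset sum with a slowly growing number of moment constraints. We need versions with polynomially many moments and short numbers, which we prove directly. Sums of indicators also govern anonymous games, whose complexity is studied by Liu (2026) and in arXiv:2612.41106. There an instance can prescribe arbitrary payoff functions of the sum, whereas PB1 has one threshold. Finally, Section 4 uses a classical fact from the theory of Löwner (1934): a rational function whose zeros and poles interlace has a semidefinite divided difference.

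## 3. Model

PB1 separates over locations, so we consider one location. Slot $t$ succeeds independently with a chosen probability $\rho_t$, at expected payment $f_t(\rho_t)$. Let $S$ be the number of successful slots. For $1\le k\le T$ and rational $\beta\in(0,1)$, the problem is as follows.

**PB1: Crowdsensing with a Soft Chance Constraint**
$$F^*=\min\ F(\rho):=\sum_{t=1}^Tf_t(\rho_t)\quad\text{subject to}\quad h(\rho):=\Pr\{S\ge k\}\ge\beta,\quad\rho\in[0,1]^T.$$

The function $h$ is symmetric and affine in each coordinate, and $0\le\partial_th\le1$.

**Definition 1 (Instances).** In a *convex instance*, each $f_t$ is continuous, strictly increasing and convex, with $f_t(0)=0$. It is given as a piecewise polynomial of degree at most two with rational data. In a *bidding instance*, $f_t(\rho)=\rho\,b_t(\rho)$, where the bidding function $b_t$ is piecewise linear, strictly increasing and convex, with $b_t(0)=0$.

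Bidding instances belong to the model of Qu et al., with one required participant per slot. Every bidding instance is a convex instance. We write $|I|$ for the input size.

**Definition 2 ($\epsilon$-Solution).** A vector $\rho$ is an *$\epsilon$-solution* if $h(\rho)\ge\beta-\epsilon$ and $F(\rho)\le(1+\epsilon)F^*$.

Both reductions start from the following problem.

**EC: Sparse Exact Cover.** We are given $n$ elements and a family of sets of size at most 4, with each element in at most 7 sets. Is there a subfamily that covers each element exactly once?

Under ETH, EC has no $2^{o(n)}$-time algorithm. Indeed, by Impagliazzo et al. (2001) and Tovey (1984), this holds for satisfiability with at most three literals per clause and three occurrences per variable. Take the variables, clauses and occurrences as elements. For each variable and truth value, form the set consisting of the variable and the occurrences that this value makes false. For each clause, form all sets consisting of the clause and a nonempty subset of its occurrences. Exact covers correspond to satisfying assignments.

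An element shares a set with at most 21 others. We fix a coloring with 22 colors in which the elements of each set have distinct colors.

**Definition 3 (Items).** An *item* $e$ has a positive integer position $x_e$ and a nonzero integer weight $w_e$. It is either *fixed* or *free*, and free items have positive weight. A *selection* is a 0–1 vector $\xi$ that equals 1 on the fixed items. Its moments are $M_j(\xi)=\sum_e\xi_ew_ex_e^j$.

The next lemma lets us confine the probabilities to a box.

**Lemma 1.** *Let $0<\Gamma<1/10$ and $\mathcal B=\prod_t[a_t,a_t+\ell_t]\subseteq[\Gamma,1]^T$, where $\ell_t\ge0$. Let $0\le\kappa_t\le2$ and $\sum_t\kappa_t\ell_t\le1$. Put*
$$g(\rho)=\sum_t\kappa_t\rho_t(\rho_t-a_t)\qquad\text{or}\qquad g(\rho)=\sum_t\kappa_t(\rho_t-a_t),$$
*and let $\Phi=g-C-(h-\beta)$ for a number $C$. Suppose that one of the following holds.*

- *(Y) Some $\rho\in\mathcal B$ has $h(\rho)=\beta$ and $\Phi(\rho)\le\Gamma$.*
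- *(N) $\Phi\ge10\Gamma$ throughout $\mathcal B$.*

*From $O(\log(T/\Gamma))$-bit approximations of these data, one can build an instance of PB1 such that the payment of any $\Gamma$-solution decides between (Y) and (N). It is a bidding instance for the first form of $g$, and a convex instance for the second.*

*Proof.* Put
$$b_t(\rho)=\frac\Gamma T\rho+\kappa_t(\rho-a_t)_++\frac1{a_t}(\rho-a_t-\ell_t)_+.$$
Let $f_t=\rho b_t$ for the first form, and $f_t=b_t$ for the second. Round the data to rationals, changing $F$ by at most $\Gamma$ everywhere.

In case (Y), $F^*\le C+3\Gamma$ and $F^*\le2$. So a $\Gamma$-solution pays at most $C+5\Gamma$.

In case (N), take any $\rho\in[0,1]^T$. Let $\hat\rho$ be its projection onto $\mathcal B$, and put $u=\sum_t(\rho_t-\hat\rho_t)_+$. Then $F(\rho)\ge g(\hat\rho)+u-\Gamma$ and $h(\rho)\le h(\hat\rho)+u$. Hence $F(\rho)\ge C+h(\rho)-\beta+9\Gamma$, and a $\Gamma$-solution pays at least $C+8\Gamma$. ∎

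This argument tolerates small uniform changes of the payments, so the corners of $b_t$ may also be smoothed.

## 4. Crowdsensing with Convex Bidding Functions

Fix a rational $\beta\in[0.98,1)$. In this section, constants may depend on $\beta$, and $n$ is sufficiently large.

### 4.1. Reformulation via Integer Moments

We first pack about $d^3$ covering conditions into $O(d)$ moments.

**Lemma 2.** *Let $d=2\lceil n^{1/3}\rceil$. From an instance of EC, one can construct in polynomial time a list of items, with positions and weights of magnitude $d^{O(d)}$, such that:*

- *if there is an exact cover, some selection has $M_j=0$ for all $0\le j<4d$;*
- *otherwise, every selection has $M_j\ne0$ for some $0\le j<d$.*

*Proof.* See Appendix A. ∎

Let $N$ be the number of items. Choose an integer $H=d^{O(d)}$ that exceeds $d^d$, every $x_e$, and $\sum_e|w_e|$. Then $|M_j|\le H^{j+1}$. Put
$$\eta=H^{-103},\qquad\omega_e=\eta x_e.$$

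We use $T=N+2d$ slots and the threshold $k=N+1$. At the *base point*, the slots have the following success probabilities:

- two *main slots* have probability $p$;
- the $2d-2$ *rare slots* have probabilities $d^{-1},d^{-2},\dots,d^{-(2d-2)}$;
- the slot of item $e$ has probability $1/(1+\omega_e)$.

At this point $h=1-(1-p)^2+o(1)$, uniformly in $p$. We choose $p$ so that $h=\beta$. As $d\to\infty$,
$$\frac p{2(1-p)}\to\lambda:=\frac{1-\sqrt{1-\beta}}{2\sqrt{1-\beta}}>3.035.\tag{1}$$

### 4.2. Properties of the Success Probability

Let $\pi_j=\Pr\{S=k-1+j\}$ at the base point, and define
$$\psi(\omega)=(1+\omega)\sum_{j=0}^{2d-1}\pi_{j+1}(-\omega)^j.$$

**Lemma 3.** *At the base point, for distinct items $e$ and $f$,*
$$\partial_eh=\psi(\omega_e),\qquad\partial_e\partial_fh=(1+\omega_e)(1+\omega_f)\frac{\psi(\omega_e)-\psi(\omega_f)}{\omega_e-\omega_f},\tag{2}$$
*where the quotient is read as a derivative if $\omega_e=\omega_f$. Moreover,*
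$$\psi(\omega)=\pi_1(1+\omega)\prod_{j=0}^{2d-2}(1-\theta_j\omega).$$
*Here $\pi_1=\Theta(1)$, $\pi_2/\pi_1\to\lambda$, $\theta_0\to\lambda$, and $\theta_j=(1+o(1))d^{-j}$ uniformly for $j\ge1$.*

*Proof.* Let $S'$ count the successes outside slot $e$, and put $u_j=\rho_e\Pr\{S'=k-2+j\}$. Then $\pi_j=u_j+\omega_eu_{j+1}$ and $\partial_eh=(1+\omega_e)u_1$. This gives the first formula.

Since $h$ is symmetric and affine in each coordinate, $\partial_eh-\partial_fh=(\rho_f-\rho_e)\partial_e\partial_fh$. This gives the second formula when $\omega_e\ne\omega_f$. The remaining case follows by continuity in the probabilities.

Exactly $j$ rare slots succeed with probability $(1+O(1/d))d^{-j(j+1)/2}$, uniformly for $0\le j\le2d-2$. All item slots succeed with probability $1-o(1)$. Therefore
$$\pi_1=(1+o(1))\,2p(1-p),\qquad\pi_{j+2}=(1+o(1))\,p^2d^{-j(j+1)/2}.$$
Put $\nu_j=\pi_{j+2}/\pi_{j+1}$. Then $\nu_0\to\lambda$, and $\nu_j=(1+o(1))d^{-j}$ for $j\ge1$. At $\omega=c/\nu_j$ with $c\in[1/2,2]$, two consecutive terms dominate the sum in $\psi$, and that sum equals $\pi_{j+1}(-\omega)^j(1-c+O(1/d))$. It thus has a zero with $c=1+O(1/d)$. This accounts for all its $2d-1$ zeros. ∎

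We now distribute the zeros alternately between two factors. Put $\lambda_i=\theta_{2i}$ and $\mu_i=\theta_{2i-1}$, and define
$$\psi_1(\omega)=\prod_{i=0}^{d-1}(1-\lambda_i\omega),\qquad\psi_2(\omega)=(1+\omega)\prod_{i=1}^{d-1}(1-\mu_i\omega),$$
so that $\psi=\pi_1\psi_1\psi_2$. For a selection $\xi$, let
$$K(\omega,\omega')=\frac{\psi(\omega)-\psi(\omega')}{\pi_1(\omega-\omega')\psi_1(\omega)\psi_1(\omega')},\qquad Q(\xi)=\sum_{e,f}\xi_e\xi_fw_ew_fK(\omega_e,\omega_f).$$

The next lemma is the main step. Division by $\psi_1$ makes the form negative on every short block of consecutive moments. Integrality ensures that only the block starting at the first nonzero moment matters.

**Lemma 4.** *Let $\xi$ be a selection.*

*(a) If $M_j(\xi)=0$ for all $j<4d$, then $|Q(\xi)|\le\eta^{7d}$.*

*(b) If $M_j(\xi)\ne0$ for some $j<d$, then $-Q(\xi)\ge2.02\,M_0(\xi)^2+\eta^{3d}$.*

*Proof.* See Appendix B. ∎

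### 4.3. Performance Gap Analysis

**Theorem 1.** *Assume ETH and fix a rational $\beta\in[0.98,1)$. No algorithm finds $\epsilon$-solutions of bidding instances with this $\beta$ in time $|I|^{O(1)}\exp(o(\mathcal L^{3/2}))$. This holds even if each $b_t$ has at most three linear pieces and $T\le\log^{O(1)}(1/\epsilon)$.*

*Proof.* Put $\tau=\eta^{10d}$, $\Delta=\tau^{3/2}$ and $\Gamma=\tau^2\eta^{3d+1}$.

*The box.* Give item $e$ the probability
$$\rho_e=\frac1{1+\omega_e}+\frac{\tau\xi_ew_e}{(1+\omega_e)\psi_1(\omega_e)},$$
where $\xi_e=1$ for fixed items and $\xi_e\in[0,1]$ for free items. This is less than 1, because $\tau H=o(\eta)$. Give one main slot the probability $p+z$, with $|z|\le\Delta$. Keep the other slots at their base values.

*The success probability.* Let $\chi=\partial h/\partial z$ at the base point, so that $\chi=1-p+o(1)$. Third derivatives of $h$ are bounded by an absolute constant. Taylor's formula and (2) give
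$$h-\beta=\chi z+\pi_1\tau\sum_e\xi_ew_e\frac{\psi_2(\omega_e)}{1+\omega_e}+\frac{\pi_1\tau^2}2\sum_{e\ne f}\xi_e\xi_fw_ew_fK(\omega_e,\omega_f)+O(\tau^2\eta^{4d}).\tag{3}$$
The error covers the cubic terms, of size $O(\tau^3H^3)$, and the mixed terms containing $z$, of size $O(\Delta\tau H)$.

Round $\xi$ to a random selection $\hat\xi$ with independent coordinates and mean $\xi$. Define
$$c_e=\pi_1\tau w_e\frac{\psi_2(\omega_e)}{1+\omega_e}-\frac{\pi_1\tau^2}2w_e^2K(\omega_e,\omega_e)=(1+o(1))\pi_1\tau w_e.$$
Then (3) becomes
$$h-\beta=\chi z+\sum_ec_e\xi_e+\frac{\pi_1\tau^2}2\,\mathbb E\,Q(\hat\xi)+O(\tau^2\eta^{4d}).$$

*The payments.* We use the first form of $g$ in Lemma 1. For a free item with interval $[a_e,a_e+\ell_e]$, set $\kappa_e=c_e/(\ell_e(a_e+\ell_e))=\pi_1+o(1)$. Its term in $g$ is
$$c_e\xi_e-\kappa_e\ell_e^2\xi_e(1-\xi_e),\qquad\text{where }\kappa_e\ell_e^2=(1+o(1))\pi_1\tau^2w_e^2.$$
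For the variable main slot, set $\kappa=\chi/p$. Its term is $\chi(z+\Delta)+O(\Delta^2)$. Set the remaining $\kappa_t$ to zero, and let $C=\chi\Delta-\sum_{e\text{ fixed}}c_e$. Then
$$\frac\Phi{\pi_1\tau^2}=-\frac12\mathbb E\,Q(\hat\xi)-(1+o(1))\sum_ew_e^2\xi_e(1-\xi_e)+O(\eta^{4d}).\tag{4}$$

*No exact cover.* The sum in (4) is the variance of $M_0(\hat\xi)$. By Lemmas 2 and 4(b), the first term of (4) is at least $1.01\,\mathbb E\,M_0(\hat\xi)^2+\eta^{3d}/2$. Hence $\Phi\ge\pi_1\tau^2\eta^{3d}/3\ge10\Gamma$ throughout the box, and (N) holds.

*An exact cover exists.* Take the selection given by Lemma 2. By (4) and Lemma 4(a), $\Phi\le\Gamma$ for every $z$. The first sum in (3) vanishes, because $\psi_2(\omega)/(1+\omega)$ is a polynomial of degree less than $4d$. Thus $h-\beta=\chi z+O(\tau^2H^2)$, which changes sign on $[-\Delta,\Delta]$. So (Y) holds.

*Running time.* The number $p$ and the well-separated zeros of $\psi$ can be approximated by bisection to the precision needed in Lemma 1, in polynomial time. The instance has size $n^{O(1)}$, and $\epsilon=\Gamma$ satisfies $\log(1/\epsilon)=\Theta(d^2\log d)$. Hence $\mathcal L^{3/2}=O(d^3)=O(n)$. An algorithm as in the statement would solve EC in time $2^{o(n)}$. ∎

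In particular, an FPTAS would solve EC in time $\exp(O(n^{2/3}\log n))$. The restriction $\beta\ge0.98$ enters through (1). It makes the penalty for fractional choices in (4) exceed the saving due to the convexity of the payments.

## 5. Crowdsensing with General Convex Payments

General convex payments allow a stronger bound. We restrict each probability to an interval symmetric about $1/2$. Every nonzero odd moment is then penalized, and the positions need only $O(\log n)$ bits.

### 5.1. Reformulation via Short Positions

**Lemma 5.** *Let $d=\lceil\sqrt n\rceil$. From an instance of EC, one can construct in polynomial time a list of at least $n$ items, with positions $d^{O(1)}$ and weights of magnitude $d^{O(d)}$, such that:*

- *if there is an exact cover, some selection has $M_{2j}=0$ for all $0\le j<4d$;*
- *otherwise, every selection has $M_{2j}\ne0$ for some $0\le j<d$.*

*Proof.* See Appendix C. ∎

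### 5.2. Performance Gap Analysis

**Theorem 2.** *Assume ETH. No algorithm finds $\epsilon$-solutions of convex instances, with $\beta$ part of the input, in time $|I|^{O(1)}\exp(o(\mathcal L^2))$. This holds even if $0.5<\beta<0.51$, each $f_t$ has at most three linear pieces, and $T\le\log^{O(1)}(1/\epsilon)$.*

*Proof.* Let $\delta=d^{-c}$ for a sufficiently large integer constant $c$, and put $\tau=\delta^{4d}$ and $\Gamma=\delta^{13d}$. The notation $\widetilde O$ hides factors $d^{O(d)}$ that do not depend on $c$.

*The box.* Slot $t$ has a radius $s_t$ and probability $(1+\sigma_ts_t)/2$, with $\sigma_t\in[-1,1]$. Each item of Lemma 5 receives four slots:

- two of radius $\delta(x_e+\tau w_e)$, with $\sigma=1$ and $\sigma=2\xi_e-1$;
- two of radius $\delta x_e$, with $\sigma=-1$ and $\sigma=1-2\xi'_e$.

Here $\xi_e,\xi'_e\in[0,1]$ for free items, and both equal 1 for fixed items. Add a *tuning slot* of radius $\delta^{7d}$ with free $\sigma$, and a slot of radius zero. Then $T$ is even and $n\le T\le d^{O(1)}$. Also $s:=\sum_ts_t\le\delta d^{O(1)}\le\sqrt\delta$.

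*The success probability.* Consider a vertex of the box. For $0<\varphi<\pi$ and $y=\tan(\varphi/2)$, we have $\mathbb E\,e^{i\varphi(S-T/2)}=Ge^{i\Theta}$, where
$$G=\prod_t\sqrt{\frac{1+s_t^2y^2}{1+y^2}},\qquad\Theta=\sum_t\sigma_t\arctan(s_ty).$$
The modulus $G$ is the same at all vertices. Take $k=T/2$. For an integer $m$, the integral of $\sin((m+\frac12)\varphi)/\sin(\varphi/2)$ over $[0,\pi]$ equals $\pi\,\mathrm{sgn}(m+\frac12)$. Therefore
$$h=\frac12+\frac1{2\pi}\int_0^\pi G\Big(\cos\Theta+\frac{\sin\Theta}y\Big)d\varphi.$$

*The payments.* Define
$$\beta_0=\frac12+\frac1{2\pi}\int_0^\pi G\,d\varphi,\qquad c_t=\frac1\pi\int_0^\pi G\,\frac{\arctan(s_ty)}y\,d\varphi.$$
For $y\le T^{-1/2}$ we have $G\ge1/2$ and $d\varphi/dy\ge1$. Thus $s_t/(10\sqrt T)\le c_t\le s_t$.

Choose a rational $\beta$ within $\Gamma$ of $\beta_0$. Use the second form of $g$ in Lemma 1, with $\kappa_t=c_t/s_t$ on the variable slots. Choose $C$ so that $g-C=\frac12\sum_t\sigma_tc_t+\beta_0-\beta$. Then $\Phi$ is affine in each coordinate, and at a vertex
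$$\Phi=\frac1{2\pi}\int_0^\pi G\Big(1-\cos\Theta+\frac{\Theta-\sin\Theta}y\Big)d\varphi.\tag{5}$$

Note that $|\Theta|\le sy$. For $y\le1/s$, the bracket in (5) therefore lies between $\Theta^2/4$ and $\Theta^2$, and $G\le2(1+y^2)^{-T/2}$. For $y>1/s$, the bracket is bounded and $G\le(2s^2)^{T/2}$, so this range contributes at most $\delta^{20d}$ in absolute value. The bounds on $G$ also show that $\beta_0-1/2$ has order $T^{-1/2}$, so $\beta\in(0.5,0.51)$.

*The moments.* Put $m_j=\sum_t\sigma_ts_t^j$, and let $\sigma_0$ be the sign of the tuning slot. Then
$$\Theta=\sum_{j<4d}\frac{(-1)^j}{2j+1}m_{2j+1}y^{2j+1}+\widetilde O(\delta^{8d})\,y^{8d+1},\tag{6}$$
and for $j<4d$,
$$m_{2j+1}=2\delta^{2j+1}\Big[\sum_e(\xi_e-\xi_e')x_e^{2j+1}+(2j+1)\tau M_{2j}(\xi)+\widetilde O(\tau^2)\Big]+\sigma_0\delta^{7d(2j+1)}.\tag{7}$$

*No exact cover.* At any vertex, choose $j<d$ with $M_{2j}(\xi)\ne0$. The first sum in (7) is an integer, and the next term is $o(1)$. Whether or not that integer is zero, the bracket has magnitude at least $\tau/2$. So $|m_{2j+1}|\ge\delta^{6d}$.

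By expansion in Legendre polynomials, the coefficients of a polynomial of degree $m$ are at most $2^{O(m)}$ times its $L^2[0,1]$ norm. After rescaling, (6) shows that $\Theta$ has $L^2[0,T^{-1/2}]$ norm at least $\delta^{6d}d^{-O(d)}$. Hence $\Phi\ge\delta^{12d}d^{-O(d)}\ge10\Gamma$ at every vertex, and (N) follows.

*An exact cover exists.* Let $\xi=\xi'$ be the selection given by Lemma 5. By (6) and (7), the slots other than the tuning slot contribute at most $\widetilde O(\delta^{8d})\,y(1+y)^{8d}$ to $|\Theta|$. Since $T\ge16d+2$, the decay of $G$ absorbs these powers of $y$. So (5) gives $\Phi=\widetilde O(\delta^{14d})\le\Gamma$ for $\sigma_0=\pm1$, and hence along the whole edge. On this edge,
$$h-\beta=\sigma_0c_0/2+\widetilde O(\delta^{8d}),\qquad c_0\ge\delta^{7d}/(10\sqrt T).$$
This changes sign, so (Y) holds.

*Running time.* The integrals can be evaluated to the required precision by quadrature, in time $(1/\Gamma)^{O(1)}=2^{o(n)}$. For $\epsilon=\Gamma$ we have $\log(1/\epsilon)=\Theta(d\log d)$, so $\mathcal L^2=O(n)$. Lemma 1 completes the reduction. ∎

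### 5.3. A Moment-Matching Algorithm

**Theorem 3.** *For every convex instance and $0<\epsilon\le1/2$, a vector with $h(\rho)\ge\beta-\epsilon$ and $F(\rho)\le F^*$ can be found in time $|I|^{O(1)}\exp(O(\log^2(T/\epsilon)))$.*

*Proof.* Restrict the probabilities to multiples of $1/\lceil2T/\epsilon\rceil$. Rounding an optimum down loses at most $\epsilon/2$ in $h$. Let $J$ be an integer that is a sufficiently large constant times $\log(T/\epsilon)$.

Divide $[0,1]$ into ten equal intervals. For each interval, with midpoint $c$, the *signature* of a partial vector records three things:

- the number $m$ of coordinates in the interval;
- their multiset, if $m\le J$;
- the sums of $\lfloor100^J(\rho_t-c)^j\rfloor$ over these coordinates, for $1\le j\le J$.

There are $\exp(O(J^2))$ signatures, and they can be updated one coordinate at a time. Dynamic programming finds the cheapest vector with each signature.

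Consider two vectors with equal signatures. For one interval and $|z|=1$, we compare their products $\prod_t(1-\rho_t+\rho_tz)$. If $m\le J$, the products are equal. If $m>J$ and $|1-c+cz|<1/2$, both have modulus at most $0.6^J$. Otherwise $u=(z-1)/(1-c+cz)$ satisfies $|u|\le4$, and each product equals
$$(1-c+cz)^m\exp\Big(-\sum_{j\ge1}\frac{(-u)^j}j\sum_t(\rho_t-c)^j\Big).$$
The two exponents differ by $O(T5^{-J})$.

Thus the generating functions of $S$, and hence their coefficients, differ by $O(T\,0.6^J)$. The two values of $h$ differ by at most $\epsilon/2$. We return the cheapest stored vector with $h\ge\beta-\epsilon$. ∎

## 6. Crowdsensing with State Dependent Bids

Now let $\rho_t$ be any function of the outcomes of the earlier slots. Let $F^{\mathrm{sd}}$ be the least expected payment of such a policy with $\Pr\{S\ge k\}\ge\beta$.

**Theorem 4.** *For every convex instance and $0<\epsilon\le1$, one can compute, in time polynomial in $|I|$ and $1/\epsilon$, a state dependent policy with success probability at least $\beta$ and expected payment at most $(1+\epsilon)F^{\mathrm{sd}}$.*

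*Proof.* Put $m=\min_tf_t(\beta/T)$, $M=\sum_tf_t(1)$ and $\zeta=\epsilon/(50T)$. A feasible policy has $\sum_t\mathbb E\rho_t\ge\beta$. By Jensen's inequality, $0<m\le F^{\mathrm{sd}}\le M$.

For each slot, build by bisection a dyadic grid of polynomial size that contains 0 and 1. Choose it so that each of $\rho+\zeta m/M$, $1-\rho+\zeta m/M$ and $f_t(\rho)+\zeta m$ changes by a factor at most $1+\zeta$ between neighbors. The allowed budgets are 0 and the numbers $\zeta m(1+\zeta)^i\le4M$ with $i\ge0$.

For $s$ successes so far and budget $c$, set $V_{T+1}(s,c)=\mathbf 1\{s\ge k\}$ and
$$V_t(s,c)=\max\big\{\rho V_{t+1}(s+1,c_1)+(1-\rho)V_{t+1}(s,c_0):\ f_t(\rho)+\rho c_1+(1-\rho)c_0\le c\big\}.$$
The maximum runs over grid points and allowed budgets. This table is computable exactly in polynomial time. Following its maximizers gives success probability $V_t(s,c)$ at expected payment at most $c$.

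Consider any policy for the last $j=T+1-t$ slots, with expected payment $u$ and success probability $v$. We claim that $V_t(s,c)\ge v$ for some allowed budget
$$c\le(1+\zeta)^{2j}(u+10j\zeta m).$$
This is clear for $j=0$. For the inductive step, obtain $c_0$ and $c_1$ from the two continuations. Round the policy's first probability toward the branch with the larger value of $V_{t+1}$. This does not decrease the success probability. The budget needed is at most $(1+\zeta)(f_t(\rho)+\rho c_1+(1-\rho)c_0+9\zeta m)$, and rounding it up proves the claim.

For $j=T$, the bound is at most $(1+\epsilon)F^{\mathrm{sd}}$. We start the policy from the least $c$ with $V_1(0,c)\ge\beta$. ∎

## 7. Conclusions

Under ETH, payment minimization with a soft chance constraint and static, time-dependent bids has no FPTAS, even at a fixed reliability such as 98%. For general convex payments with $\beta$ in the input, the optimal power of $\log(1/\epsilon)$ in the exponent is 2. For bidding instances at a fixed $\beta\ge0.98$, we have shown only that this power lies between $3/2$ and 2, and its exact value remains open. Allowing bids to respond to earlier outcomes removes the obstacle.

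## Appendix A: Proof of Lemma 2

Put $m=d/2$ and $D=4d$. Take the first $22m$ primes above $D$, and let $\Pi=d^{O(d)}$ be their product. Reserve $m$ of these primes for each color. Since $m^3\ge n$, we can give each element $v$ a distinct label $(q_v,c_v,i_v)$. Here $q_v$ is a prime of its color, $1\le c_v\le m$ and $0\le i_v<m$.

Let $U$ be a set of the instance or a singleton. Its elements have distinct primes. Let $x_U$ and $w_U$ be the least positive integers such that
$$x_U\equiv c_v,\qquad w_U\equiv q_v^{i_v}\pmod{q_v^D}\qquad\text{for }v\in U,$$
and such that $x_U$ is divisible by every other prime factor of $\Pi$. Both are $d^{O(d)}$, since $|U|\le4$. Create a free item $(x_U,w_U)$ for each set, and a fixed item $(x_{\{v\}},-w_{\{v\}})$ for each element.

Let $L$ be the least integer with $2^L\ge\max_Ux_U$. For $0\le l\le L$ and $1\le i\le D$, add *slack items* at position $2^li\Pi$. These are a fixed item of weight $-2^B$ and free items of weights $1,2,4,\dots,2^B$. They can realize any integer total in $[-2^B,2^B)$. Here $B=O(d\log d)$ is sufficiently large.

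*Vanishing moments give an exact cover.* Suppose $M_j=0$ for all $j<d$. Let $N_v$ count the selected sets that contain $v$. For a prime $q\mid\Pi$ and $1\le c\le m$, consider
$$P(x)=x^m\prod_{1\le c'\le m,\ c'\ne c}(x-c').$$
Its degree is less than $d$, so $\sum_e\xi_ew_eP(x_e)=0$. Modulo $q^m$, it vanishes at all multiples of $q$ and at each $c'\ne c$, while $P(c)$ is invertible. Therefore
$$\sum_{v:\,(q_v,c_v)=(q,c)}(N_v-1)q^{i_v}\equiv0\pmod{q^m}.$$
The exponents are distinct and less than $m$, and $|N_v-1|\le6<q$. Hence every $N_v$ equals 1.

*An exact cover gives vanishing moments.* Select the sets of the cover. On polynomials of degree less than $D$, define the functional $Y(P)=\sum_e\xi_ew_eP(x_e)$, summing over the non-slack items. It suffices to write $Y$ as an integer combination of evaluations at the slack positions, with coefficients $d^{O(d)}$.

Let $L_1,\dots,L_D$ be the Lagrange basis for the nodes $1,\dots,D$. We have $L_i(x)=\pm\binom{x-1}{i-1}\binom{x-i-1}{D-i}$. So $L_i$ is integer-valued, and $|L_i|\le(2D)^D$ on $[0,2D]$. For each level $l$,
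$$Y(P)=\sum_iy_{l,i}P(2^li\Pi),\qquad y_{l,i}=\sum_e\xi_ew_eL_i\big(x_e/(2^l\Pi)\big).$$

We claim that each $y_{0,i}$ is an integer. Fix any prime $q$. If $q\nmid\Pi$ or $q\mid x_e$, then $x_e/\Pi$ is a $q$-adic integer, and hence so is $L_i(x_e/\Pi)$. The remaining selected items form pairs. Each pair consists of an element $v$ with $q_v=q$ and the set that covers it. Modulo $q^D$, the two items have equal positions and opposite weights. Since $q>D$, the polynomial $q^DL_i(x/\Pi)$ has $q$-integral coefficients. Thus each pair contributes a $q$-adic integer, and the claim follows.

Put $Z_l(P)=\sum_i\lfloor y_{l,i}\rfloor P(2^li\Pi)$. By the claim,
$$Y=Z_0=Z_L+\sum_{l<L}(Z_l-Z_{l+1}).$$
Evaluation at the node $2^{l+1}i'\Pi$ is a combination of the level-$l$ evaluations with integer coefficients $L_i(2i')$. So $Z_l-Z_{l+1}$ has integer coordinates at level $l$. Writing it as $(Y-Z_{l+1})-(Y-Z_l)$ bounds these coordinates by $D(2D)^D+1$. The coordinates of $Z_L$ are bounded by $(2D)^D\sum_e|w_e|+1$, where the sum is over non-slack items. All these bounds are $d^{O(d)}$, so the slack items can cancel $Y$. ∎

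## Appendix B: Proof of Lemma 4

Put $R=2\lambda$. By Lemma 3, the functions $1/\psi_1$ and $K$ are analytic and bounded by constants on $|\omega|,|\omega'|\le1/R$. The Taylor coefficients of $K$ therefore satisfy $K_{ij}=O(R^{i+j})$, and
$$Q=\sum_{i,j\ge0}K_{ij}\eta^{i+j}M_iM_j.$$
Under the hypothesis of (a), this is $O(H^2(R\eta H)^{8d})$, which is at most $\eta^{7d}$.

For (b), let $J<d$ be the first index with $M_J\ne0$. If $J=0$, then $Q=K_{00}M_0^2+O(\eta H^3)$, where $K_{00}=1-\pi_2/\pi_1\to1-\lambda<-2.035$. The conclusion follows because $M_0^2\ge1$. From now on $J\ge1$, so $M_0=0$.

*Step 1: a negative part and a remainder.* With $\phi=\psi_2/\psi_1$, direct expansion gives
$$K(\omega,\omega')=-\frac{\phi(\omega)-\phi(\omega')}{\omega-\omega'}+\Big(\frac1{\psi_1(\omega)}+\frac1{\psi_1(\omega')}\Big)\frac{\psi_2(\omega)-\psi_2(\omega')}{\omega-\omega'}.$$
By partial fractions,
$$\frac{\phi(\omega)-\phi(\omega')}{\omega-\omega'}=\sum_{i=0}^{d-1}\frac{\gamma_i}{(1-\lambda_i\omega)(1-\lambda_i\omega')},$$
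where
$$\gamma_i=(1+\lambda_i)\prod_{l=1}^i\frac{\mu_l-\lambda_i}{\lambda_{l-1}-\lambda_i}\prod_{l=i+1}^{d-1}\frac{\lambda_i-\mu_l}{\lambda_i-\lambda_l}.$$
Each factor of the first product is positive and of order $1/d$. The second product is $1-o(1)$. Thus $\gamma_i\ge d^{-2i}$.

Put $u(z)=\sum_{j\ge J}M_j(\eta z)^j$. Then
$$-Q=\sum_i\gamma_iu(\lambda_i)^2-2E,\qquad E=\sum_{i,j\ge J}E_{ij}\eta^{i+j}M_iM_j,\tag{8}$$
where $E_{ij}$ is the coefficient of $\omega^i\omega'^j$ in $(\psi_2(\omega)-\psi_2(\omega'))/((\omega-\omega')\psi_1(\omega))$.

*Step 2: the remainder is small.* Write $\psi_2=\sum_jp_j\omega^j$. The coefficient of $\omega'^j$ in the last expression is $\psi_1(\omega)^{-1}\sum_{l\ge0}p_{j+1+l}\,\omega^l$. Since $\mu_i\le2d^{-(2i-1)}$, the $j$th elementary symmetric function of the $\mu_i$ is at most $2^{j+1}d^{-j^2}$. It follows that $\sum_{l\ge0}|p_{j+1+l}|\le d^{-j^2/2}$ for $j\ge1$. Cauchy's estimate gives $E_{ij}=O(R^id^{-j^2/2})$. Hence
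$$|E|=O(d^{-J^2/2})\Big(\sum_{j\ge J}|M_j|(R\eta)^j\Big)^2.\tag{9}$$

*Step 3: only a short block of moments matters.* Let $W=\lfloor J/100\rfloor$ and
$$v(z)=\sum_{l=0}^WM_{J+l}\eta^{J+l}z^l.$$
Let $\|v\|$ be the sum of the absolute values of its coefficients. Since $M_J$ is a nonzero integer, $\|v\|\ge\eta^J$. Using $J+1\le100(W+1)$ and $\eta=H^{-103}$, we get
$$\sum_{l>W}|M_{J+l}|\eta^{J+l}R^l\le2\eta^JH^{J+1}(R\eta H)^{W+1}\le H^{-(W+1)}\|v\|.\tag{10}$$
In particular, (9) becomes $|E|=O(R^{4J}d^{-J^2/2})\|v\|^2$.

*Step 4: the negative part dominates.* The nodes $\lambda_0,\dots,\lambda_W$ lie in $[d^{-3W},R]$, and any two differ by at least $d^{-2W}$. Lagrange interpolation therefore gives an index $i\le W$ with $|v(\lambda_i)|\ge d^{-3W^2}\|v\|$. Since $H\ge d^d$, the right side of (10) is at most half of this bound. Thus
$$|u(\lambda_i)|\ge\tfrac12d^{-3WJ-3W^2}\|v\|,$$
and
$$\gamma_iu(\lambda_i)^2\ge\tfrac14d^{-2W-6WJ-6W^2}\|v\|^2\ge\tfrac14d^{-J^2/10}\|v\|^2.$$
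For large $d$, uniformly in $J\ge1$, the quantity $2|E|$ is at most half of the last expression. By (8),
$$-Q\ge\tfrac18d^{-J^2/10}\eta^{2J}\ge\eta^{3d}.\qquad∎$$

## Appendix C: Proof of Lemma 5

Put $D=4d$. Take the first $22d$ primes above $2D$, let $\Pi$ be their product, and reserve $d$ of them for each color. Give each element $v$ a distinct label $(q_v,c_v)$, where $q_v$ is a prime of its color and $1\le c_v\le d$.

For a set or singleton $U$, take the least positive integers with $x_U\equiv c_v$ and $w_U\equiv1$ modulo $q_v$ for each $v\in U$. We also require $w_U$ to be divisible by $((2D)!)^2$ and by every other prime factor of $\Pi$. Then $x_U=d^{O(1)}$ and $w_U=d^{O(d)}$.

Create free items for the sets and fixed items for the elements as in Appendix A. At each position $1,\dots,D$, add slack items as there, with their weights multiplied by $\Pi$.

Suppose $M_{2j}=0$ for all $j<d$. For an element $v$, consider
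$$P(x)=\prod_{1\le c\le d,\ c\ne c_v}(x^2-c^2).$$
Reducing $\sum_e\xi_ew_eP(x_e)=0$ modulo $q_v$ gives $(N_v-1)P(c_v)\equiv0$. Since $q_v>2d$, the value $P(c_v)$ is invertible. So $N_v=1$, and the selected sets form an exact cover.

Conversely, select an exact cover. Let $L_1,\dots,L_D$ be the Lagrange basis for the nodes $1^2,\dots,D^2$, and put $y_i=\sum_e\xi_ew_eL_i(x_e^2)$, summing over non-slack items. The denominators of $L_i$ divide $((2D)!)^2$, so $y_i$ is an integer of magnitude $d^{O(d)}$. Modulo each prime $q\mid\Pi$, the nonzero terms cancel in pairs, each element with the set that covers it. Thus $\Pi$ divides $y_i$. Giving slack position $i$ the total weight $-y_i$ makes $M_{2j}=0$ for all $j<D$. ∎
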